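# Convex energy curves and an order barrier for Runge–Kutta methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Along the gradient flow of a convex functional, both the energy and its dissipation rate are non-increasing, so the energy is a convex function of time. We ask whether high order Runge–Kutta methods can inherit this property. The rate, which is the squared norm of the vector field, is non-increasing for every dissipative system, and in that generality we prove an order barrier. Every Runge–Kutta method of order three or more increases it on some smooth planar system, however small the step size. For convex gradient flows there is no barrier. For each $q\ge2$ we construct a uniquely solvable, fully implicit method of order at least $q$ with $4q^4$ stages. Its dissipation rate is non-increasing and its energy curve is convex, for every differentiable convex functional and every sequence of step sizes. In contrast, a Radau IIA method keeps the rate monotone on all convex gradient flows only if it has one or two stages.

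*Keywords:* Gradient flow; Convex problem; Runge–Kutta method; Dissipation rate; Order barrier; Unique solvability

## 1. Introduction

After discretization in space, many evolution models become a gradient flow

$$\frac{\partial\Phi}{\partial t}=-\operatorname{grad}F(\Phi),\qquad \Phi(t)\in\mathbb R^M,\tag{1}$$

where the gradient refers to a given inner product $\langle\cdot,\cdot\rangle$. Throughout, $F$ is convex and differentiable, hence continuously differentiable. The solutions obey two laws [1]:

$$\frac{d}{dt}F(\Phi)=-\|\operatorname{grad}F(\Phi)\|^2,\qquad \|\operatorname{grad}F(\Phi(t))\|\ \text{is non-increasing}.\tag{2}$$

The energy curve is therefore convex, and a plateau is never followed by a steeper fall. The second law needs no potential. It holds for $\|f(\Phi)\|$ in every *dissipative* system

$$\frac{\partial\Phi}{\partial t}=f(\Phi),\qquad \langle f(\Phi)-f(\Psi),\Phi-\Psi\rangle\le0,\tag{3}$$

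because the two solutions $\Phi(t)$ and $\Phi(t+\tau)$ cannot move apart.

For Runge–Kutta (RK) methods, the first law has received much attention. Energy decay under step size restrictions is studied in [2,3], and the energy of the stages is discussed in [4]. Shin and Lee [5] proved that stiffly accurate methods with a positive definite row difference matrix (SARK-PD methods) decrease every convex energy for every step size. Contractivity is treated in [6], and for convex gradient flows in [7]. At constant step size it makes the increments $\|\Phi^{n+1}-\Phi^n\|$ non-increasing, but these are not the dissipation rate.

The results on the second law that we know of concern low order methods. For the implicit Euler method it is classical and enters convergence and error estimates [8,9]. Barzilai, Shamir and Zamani [10] asked when the energy curve of gradient descent is convex, and showed that the answer depends on the step size. Gorbunov, Loizou and Gidel [11] proved that the first-order extragradient method decreases $\|f\|$ for Lipschitz dissipative systems and small steps. The Crank–Nicolson method decreases $\|f\|$ for all steps, although it is the example of energy instability in [5].

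We ask whether the second law is compatible with high order. The answer depends on whether $f$ is a gradient.

- For dissipative systems the highest possible order is two, and no step size restriction in terms of the Lipschitz constant changes this (Theorem 2).
- For convex gradient flows there are uniquely solvable SARK-PD methods of arbitrarily high order with a monotone rate and a convex energy curve for all step sizes (Theorems 4 and 5). They are fully implicit and have many stages.
- A Radau IIA method has a monotone rate on all convex gradient flows exactly when its order is one or three (Theorem 7). The second- and third-order diagonally implicit methods of [5] do not have one.

Section 2 states the discrete conditions, and Section 3 proves the barrier. The high order methods are constructed in Section 4, and their solvability is established in Section 5. Section 6 treats methods with few stages, and Section 7 concludes.

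## 2. Preliminaries

### 2.1. Runge–Kutta methods

An $s$-stage method with coefficients $\mathbf A=(a_{ij})$, $\mathbf b$ and $\mathbf c=\mathbf A\mathbf 1$ advances $\Phi_0=\Phi^n$ by

$$\Phi_i=\Phi_0+\Delta t\sum_{j=1}^s a_{ij}f(\Phi_j),\qquad \Phi^{n+1}=\Phi_0+\Delta t\sum_{j=1}^s b_jf(\Phi_j).\tag{4}$$

We always assume $\mathbf b\cdot\mathbf 1=1$. Order three requires in addition

$$\mathbf b\cdot\mathbf c=\tfrac12,\qquad \mathbf b\cdot\mathbf c^2=\tfrac13,\qquad \mathbf b\cdot\mathbf A\mathbf c=\tfrac16,\tag{5}$$

where powers are taken componentwise.

The method is stiffly accurate if $b_j=a_{sj}$, so that $\Phi^{n+1}=\Phi_s$. Put $\tilde a_{ij}=a_{ij}-a_{i-1,j}$ with $a_{0j}=0$. Following [5], a stiffly accurate method is called SARK-PD if the symmetric part of $\widetilde{\mathbf A}=(\tilde a_{ij})$ is positive definite.

For (1) we write $F_j=F(\Phi_j)$ and $g_j=\operatorname{grad}F(\Phi_j)$, including $j=0$. Convexity gives

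$$\langle g_j,\Phi_i-\Phi_j\rangle\le F_i-F_j\le\langle g_i,\Phi_i-\Phi_j\rangle.\tag{6}$$

### 2.2. Two discrete laws

Both conditions below are required for every $M$, every differentiable convex $F$, every $\Delta t>0$ and every solution of the stage equations.

**Condition MR** (*Monotone Rate*)**.** $\ \|\operatorname{grad}F(\Phi^{n+1})\|\le\|\operatorname{grad}F(\Phi^n)\|$.

**Condition CE** (*Convex Energy*)**.**

$$\|\operatorname{grad}F(\Phi^{n+1})\|^2\le\frac{F(\Phi^n)-F(\Phi^{n+1})}{\Delta t}\le\|\operatorname{grad}F(\Phi^n)\|^2.\tag{7}$$

Replacing $F$ by $\Delta t\,F$, we may always take $\Delta t=1$ when checking them. Condition CE implies energy stability and Condition MR. With $t^0=0$, summing (7) also gives a bound on the latest gradient,

$$t^n\|\operatorname{grad}F(\Phi^n)\|^2\le F(\Phi^0)-F(\Phi^n).$$

The next lemma explains the name.

**Lemma 1.** *An RK method satisfies Condition CE if and only if the polygon through the points $(t^n,F(\Phi^n))$ is convex for every $F$, every sequence of step sizes and every numerical solution.*

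**Proof.** Under (7), the number $-\|\operatorname{grad}F(\Phi^n)\|^2$ lies between the slopes to the left and to the right of $t^n$, so the slopes are non-decreasing.

Conversely, fix a point $\Psi$. For small $\tau$, Brouwer's theorem gives a step of size $\tau$ starting at $\Psi$ whose stages lie within $O(\tau)$ of $\Psi$. Applied to the coefficients $a_{ij}-b_j$, it gives such a step ending at $\Psi$. In both cases the energy drop divided by $\tau$ tends to $\|\operatorname{grad}F(\Psi)\|^2$. Attach such short steps before and after a given step and let $\tau\to0$. Convexity of the polygon yields (7). □

### 2.3. Implicit Euler and Crank–Nicolson methods

For the implicit Euler method, (6) reads $\|g_1\|^2\le F_0-F_1\le\langle g_0,g_1\rangle$. Hence $\|g_1\|\le\|g_0\|$, and Condition CE follows.

For the Crank–Nicolson method applied to any system (3),

$$\|f(\Phi^{n+1})\|^2-\|f(\Phi^n)\|^2=\frac2{\Delta t}\big\langle f(\Phi^{n+1})-f(\Phi^n),\Phi^{n+1}-\Phi^n\big\rangle\le0.\tag{8}$$

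We show next that no RK method of higher order has this property.

## 3. An order barrier for dissipative systems

**Theorem 2** (*Order Barrier*)**.** *Consider any RK method of order at least three, and let $\Delta t>0$ and $L>0$. There is a smooth dissipative field $f$ on the Euclidean plane, with Lipschitz constant at most $L$, such that the step from $\Phi^0=0$ is uniquely solvable and*

$$\|f(\Phi^1)\|>\|f(\Phi^0)\|.$$

**Proof.** We first choose $\chi\in C_c^\infty(\mathbb R)$ such that

$$\chi(x)=x^2\ \text{ for }x\in\{0,1,c_1,\dots,c_s\},\qquad \kappa:=\int_0^1\chi'(x)^2\,dx<\frac43.\tag{9}$$

Let $\beta\ge0$ be a nonzero smooth function supported in $(0,1)$ and vanishing at all $c_i$. Then

$$\int_0^1(2x+\tau\beta')^2\,dx=\frac43-4\tau\int_0^1\beta\,dx+\tau^2\int_0^1\beta'^2\,dx<\frac43$$

for small $\tau>0$. We obtain $\chi$ by cutting off $x^2+\tau\beta(x)$ outside an interval containing $0$, $1$ and all $c_i$.

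Put $P(x)=-\frac14\int_0^x\chi'^2$, and for small $\epsilon>0$ define

$$f(x,y)=\big(1-\epsilon y+\epsilon^3P(x),\ \ \epsilon x-\epsilon y+\epsilon^2\chi(x)\big).\tag{10}$$

The Jacobian is uniformly $O(\epsilon)$, and for $w=(\xi,\zeta)$,

$$\langle f'(x,y)w,w\rangle=-\epsilon\Big(\zeta-\frac\epsilon2\chi'(x)\xi\Big)^2\le0.$$

Thus $f$ is dissipative. Moreover, $f(0,0)=(1,0)$.

Take a step of size one from the origin. The stage equations are a contraction, and their solution satisfies $(x_i,y_i)=(c_i,0)+O(\epsilon)$. Substituting this into (4) gives

$$x_i=c_i+O(\epsilon^2),\qquad y_i=\epsilon(\mathbf A\mathbf c)_i+O(\epsilon^2).$$

By (9), it follows that

$$f(x_i,y_i)=\Big(1+O(\epsilon^2),\ \ \epsilon c_i+\epsilon^2\big(c_i^2-(\mathbf A\mathbf c)_i\big)+O(\epsilon^3)\Big).$$

The order conditions (5) now give

$$\Phi^1=\Big(1+O(\epsilon^2),\ \ \frac\epsilon2+\frac{\epsilon^2}6+O(\epsilon^3)\Big).$$

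Since $\chi(1)=1$ and $P(1)=-\kappa/4$,

$$f(\Phi^1)=\Big(1-\frac{\epsilon^2}2-\Big(\frac16+\frac\kappa4\Big)\epsilon^3+O(\epsilon^4),\ \ \epsilon+\frac{\epsilon^2}2+O(\epsilon^3)\Big).$$

Therefore

$$\|f(\Phi^1)\|^2=1+\Big(\frac23-\frac\kappa2\Big)\epsilon^3+O(\epsilon^4),$$

which exceeds $1$ for small $\epsilon$. For a general step size use the field $f/\Delta t$, whose Lipschitz constant is at most $L$ once $\epsilon$ is small enough. □

**Remark 1.** The theorem covers explicit methods, repeated nodes, negative weights and all algebraically stable methods of order at least three. The field depends on the method and on $\Delta t$. By (8), order two is attained. The theorem also shows that beyond order two, Condition MR cannot follow from monotonicity of the gradient alone.

## 4. High order methods with convex energy curves

Fix integers $q\ge2$ and $s\ge4q^4$, and put

$$\delta=1/s,\qquad c_j=j\delta,\qquad I_j=(c_{j-1},c_j].$$

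Let $\mathcal P$ denote the polynomials of degree less than $q$, with scalar or vector values. We use the discrete inner product $(v,w)_\delta=\delta\sum_{j=1}^s\langle v_j,w_j\rangle$, in which a polynomial stands for its values at $c_1,\dots,c_s$. The $L^2$ norms below are taken over $(0,1)$.

Given arbitrary vectors $g_1,\dots,g_s$, let $p\in\mathcal P$ minimize $\|g-p\|_\delta$. We define a stiffly accurate method by

$$\sum_{j=1}^sa_{ij}g_j=\int_0^{c_i}p(t)\,dt+\delta\sum_{j=1}^i\big(g_j-p(c_j)\big).\tag{11}$$

The least-squares polynomial is integrated exactly, and the remainder is integrated by the implicit Euler rule. A similar splitting underlies spectral deferred correction [12]. The last row is a least-squares quadrature rule, and such rules are known to have positive weights when there are enough nodes [13].

Taking $g_j=c_j^{k-1}$ shows that $\mathbf A\mathbf c^{k-1}=\mathbf c^k/k$ and $\mathbf b\cdot\mathbf c^{k-1}=1/k$ for $1\le k\le q$. These conditions imply order at least $q$ [14, Theorem IV.5.1].

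The row differences of (11) are

$$\sum_{j=1}^s\tilde a_{ij}g_j=\delta u_i,\qquad u_i=g_i-r_i,\qquad r_i=p(c_i)-\frac1\delta\int_{I_i}p\,dt.\tag{12}$$

The key point is that the corrections $r_i$ are controlled by the variance of the data. Set

$$\bar g=\delta\sum_{j=1}^sg_j,\qquad V=\|g-\bar g\|_\delta^2,\qquad R=\sum_{j=1}^s\|r_j\|^2.$$

**Lemma 3.** *For the method (11) and arbitrary $g_1,\dots,g_s$,*

$$R\le\frac V{10},\qquad \|r\|_\delta\le\frac{\sqrt V}{25},\qquad |b_j-\delta|\le\frac\delta7.\tag{13}$$

**Proof.** The orthonormal Legendre polynomials $L_k$ on $[0,1]$ satisfy $\max L_k^2=2k+1$ and $\|L_k'\|_{L^2}^2=2k(k+1)(2k+1)$. Summed over $k<q$, these quantities equal $q^2$ and $q^2(q^2-1)$. By the Cauchy–Schwarz inequality, every $v\in\mathcal P$ satisfies

$$\max_{[0,1]}\|v\|\le q\|v\|_{L^2},\qquad \|v'\|_{L^2}\le q^2\|v\|_{L^2}.\tag{14}$$

Let $\hat v$ be the step function equal to $v(c_j)$ on $I_j$. Then

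$$\|v-\hat v\|_{L^2}\le\delta\|v'\|_{L^2}\le\delta q^2\|v\|_{L^2}\le\tfrac1{16}\|v\|_{L^2},\qquad\text{so}\qquad \|v\|_{L^2}\le\tfrac{16}{15}\|v\|_\delta.\tag{15}$$

Since $r_j=\delta^{-1}\int_{I_j}(t-c_{j-1})p'(t)\,dt$, we have

$$R\le\frac\delta3\|p'\|_{L^2}^2.\tag{16}$$

The polynomial $p-\bar g$ is the orthogonal projection of $g-\bar g$, so $\|p-\bar g\|_\delta^2\le V$. Applying (14) and (15) to it gives

$$R\le\frac{\delta q^4}3\Big(\frac{16}{15}\Big)^2V\le\frac V{10}.$$

The second estimate follows from $\|r\|_\delta^2=\delta R$ and $\delta\le1/64$.

For the weights, let $w\in\mathcal P$ be the scalar polynomial with $(w,v)_\delta=\int_0^1v\,dt$ for all scalar $v\in\mathcal P$. The residual $g-p$ is orthogonal to $\mathcal P$, so the last row of (11) gives $b_j=\delta w(c_j)$. For $v=w-1$,

$$\Big(\frac{15}{16}\Big)^2\|v\|_{L^2}^2\le\|v\|_\delta^2=\int_0^1(v-\hat v)\,dt\le\delta q^2\|v\|_{L^2}.$$

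By (14), $\max|v|\le(16/15)^2\delta q^3\le32/225<1/7$. □

**Theorem 4** (*Convex Energy Curves*)**.** *For $q\ge2$ and $s\ge4q^4$, the method (11) is a SARK-PD method of order at least $q$ and satisfies Condition CE.*

**Proof.** The order was established above. For scalar data, (12), (13) and $V\le\|g\|_\delta^2$ give

$$g\cdot\widetilde{\mathbf A}g=\|g\|_\delta^2-(g,r)_\delta\ge\tfrac{24}{25}\|g\|_\delta^2,$$

so the method is SARK-PD.

Now consider a step for (1) with $\Delta t=1$. Then $\Phi_{j-1}-\Phi_j=\delta u_j$.

*Step 1: the gradient norms are almost monotone.* By (6), $\langle g_{j-1}-g_j,u_j\rangle\ge0$. Hence

$$\|g_{j-1}\|^2-\|g_j\|^2=2\langle g_{j-1}-g_j,u_j\rangle+\|g_{j-1}-u_j\|^2-\|r_j\|^2\ge-\|r_j\|^2.$$

Summation gives

$$\|g_s\|^2-R\le\|g_j\|^2\le\|g_0\|^2+R,\qquad 0\le j\le s.\tag{17}$$

*Step 2: the upper bound in (7).* Put $d=\Phi_0-\Phi_s=\sum_jb_jg_j$. The weights are at least $6\delta/7$ and sum to one, and $\|g-d\|_\delta^2\ge V$. By (13) and (17),

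$$\|d\|^2=\sum_{j=1}^sb_j\|g_j\|^2-\sum_{j=1}^sb_j\|g_j-d\|^2\le\|g_0\|^2+R-\tfrac67V\le\|g_0\|^2.$$

Therefore $F_0-F_s\le\langle g_0,d\rangle\le\|g_0\|^2$.

*Step 3: variance forces the rate to drop.* For $0\le i<s$, apply (6) to each pair of consecutive stages after $\Phi_i$, and then to the pair $(i,s)$. This gives

$$\delta\sum_{j>i}\langle g_j,u_j\rangle\le F_i-F_s\le\delta\sum_{j>i}\langle g_i,u_j\rangle.\tag{18}$$

Thus $\sum_{j>i}\langle g_i-g_j,u_j\rangle\ge0$. Insert the identity

$$2\langle g_i-g_j,u_j\rangle=\|g_i\|^2-\|g_j\|^2-\|g_i-g_j\|^2-2\langle g_i-g_j,r_j\rangle$$

and sum over $1\le i<s$. We have $\delta^2\sum_{1\le i<j}\|g_i-g_j\|^2=V$ and $\delta^2\sum_{1\le i<j}\|r_j\|^2\le\|r\|_\delta^2$. The Cauchy–Schwarz inequality therefore gives

$$\delta^2\sum_{1\le i<j\le s}\big(\|g_i\|^2-\|g_j\|^2\big)\ge V-2\sqrt V\,\|r\|_\delta\ge\tfrac{23}{25}V.$$

The numbers $e_j=\|g_j\|^2-\|g_s\|^2+R$ are nonnegative by (17). Consequently,

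$$\delta\sum_{j=1}^se_j\ge\delta^2\sum_{1\le i<j\le s}(e_i-e_j)\ge\tfrac{23}{25}V.\tag{19}$$

*Step 4: the lower bound in (7).* By (18) with $i=0$, we have $F_0-F_s\ge(g,u)_\delta$. The mean of the corrections is $\bar r=\delta\sum_jr_j=\sum_j(\delta-b_j)g_j$, and $\sum_j(\delta-b_j)=0$. Hence

$$2\langle\bar g,\bar r\rangle=\sum_{j=1}^s(\delta-b_j)\big(\|g_j\|^2-\|g_j-\bar g\|^2\big).$$

Substituting this into $(g,u)_\delta=\|g\|_\delta^2-\langle\bar g,\bar r\rangle-(g-\bar g,r)_\delta$ gives

$$(g,u)_\delta=\sum_{j=1}^s\frac{\delta+b_j}2\|g_j\|^2+\sum_{j=1}^s\frac{\delta-b_j}2\|g_j-\bar g\|^2-(g-\bar g,r)_\delta.$$

The numbers $(\delta+b_j)/2$ sum to one and are at least $13\delta/14$. By (13) and (19),

$$F_0-F_s\ge\|g_s\|^2+\Big(\frac{13}{14}\cdot\frac{23}{25}-\frac1{10}-\frac1{14}-\frac1{25}\Big)V\ge\|g_s\|^2+\frac35V.$$

This proves Condition CE. □

**Remark 2.** Steps 1 and 2 use only monotonicity of the gradient, apart from the final inequality of Step 2. The margin that absorbs $R$ in Step 4 comes from (18), which uses the values of $F$. This is where the method escapes Theorem 2.

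## 5. Unique solvability

The matrix (11) is full, and the solvability theorems of [5] require symmetric or triangular matrices. We use instead the weighted coercivity argument of Crouzeix, Hundsdorfer and Spijker [15].

**Theorem 5** (*Unique Solvability*)**.** *For $q\ge2$ and $s\ge4q^4$, the stage equations of the method (11) for (1) have exactly one solution, for every differentiable convex $F$ and every $\Delta t>0$.*

**Proof.** The matrix $\mathbf A$ is invertible because $\widetilde{\mathbf A}$ is. Put $\omega_j=2-c_j$. We claim that for scalar data $g$ and $Y=\mathbf Ag$,

$$\delta\sum_{j=1}^s\omega_jg_jY_j\ge\tfrac1{12}\|Y\|_\delta^2.\tag{20}$$

Set $Y_0=0$, so that $Y_j-Y_{j-1}=\delta u_j$. Let $Y(t)$ be the piecewise linear interpolant of these values. Its $L^2$ norm is at most $\|Y\|_\delta$.

Define $\tilde p(t)=\delta^{-1}\int_{t-\delta}^tp$, which belongs to $\mathcal P$. By (12), $u-\tilde p=g-p$ is orthogonal to $\mathcal P$. Integration by parts and (14) give

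$$\|\tilde p\|_\delta^2=(u,\tilde p)_\delta=\int_0^1Y'p\,dt=Y_s\,p(1)-\int_0^1Yp'\,dt\le\big(q|Y_s|+q^2\|Y\|_\delta\big)\|p\|_{L^2}.$$

The numbers $\tilde p(c_j)$ are the averages of $p$ on the intervals $I_j$. They approximate $p$ in $L^2$ at least as well as $\hat p$ does, so $\|p\|_{L^2}\le\frac{16}{15}\|\tilde p\|_\delta$ as in (15). Together with (14) and (16), this yields

$$\|r\|_\delta\le\frac{\delta q^2}{\sqrt3}\|p\|_{L^2}\le\frac16\Big(\|Y\|_\delta+\frac12|Y_s|\Big).$$

Therefore

$$\Big|\delta\sum_j\omega_jr_jY_j\Big|\le2\|r\|_\delta\|Y\|_\delta\le\frac5{12}\|Y\|_\delta^2+\frac1{12}Y_s^2.$$

On the other hand,

$$\delta\sum_j\omega_ju_jY_j\ge\frac12\sum_j\omega_j\big(Y_j^2-Y_{j-1}^2\big)=\frac12\|Y\|_\delta^2+\frac{1-\delta}2Y_s^2.$$

Since $g=u+r$, these two estimates prove (20).

The stage equations can be written as

$$\sum_j(\mathbf A^{-1})_{ij}(\Phi_j-\Phi_0)+\Delta t\operatorname{grad}F(\Phi_i)=0,\qquad i=1,\dots,s.$$

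By (6) and (20), the left side is a continuous, strongly monotone function of the stages for the inner product $\delta\sum_j\omega_j\langle\cdot,\cdot\rangle$. Such a map of a Euclidean space has exactly one zero. □

## 6. Methods with few stages

All steps in this section have $\Delta t=1$, and all computations are exact.

### 6.1. A one-dimensional test

**Lemma 6.** *Suppose that a stiffly accurate method and a number $\mu>0$ satisfy*

$$\mu(a_{ss}-a_{is})<1-c_i,\qquad i=0,\dots,s-1,\tag{21}$$

*where $c_0=a_{0s}=0$. Then there are a smooth convex $F$ on $\mathbb R$ and a step with $g_0=\dots=g_{s-1}=1$ and $g_s=1-\mu$. In particular, Condition MR fails if (21) holds with $\mu=2$.*

**Proof.** With $\Phi_0=0$, these gradients produce the stages $\Phi_i=-c_i+\mu a_{is}$. Condition (21) says that $\Phi_s<\Phi_i$ for all $i<s$. Hence a smooth non-decreasing function $F'$ takes the prescribed values. If (21) holds with $\mu=2$, it also holds with some $\mu>2$, and then $|g_s|>|g_0|$. □

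The second- and third-order methods of [5] are

$$\mathbf A_2=\begin{pmatrix}\frac16&0\\[2pt] \frac35&\frac25\end{pmatrix},\qquad \mathbf A_3=\begin{pmatrix}\frac12&0&0\\[2pt] -\frac13&\frac23&0\\[2pt] 0&\frac34&\frac14\end{pmatrix}.$$

For $\mathbf A_2$, (21) holds with $\mu=2$ because $4/5<5/6$. For $\mathbf A_3$, the gradients $(g_0,\dots,g_3)=(1,0.9,1,-1.1)$ produce the stages $(0,-0.45,-11/30,-0.475)$. These data again lie on the graph of a smooth non-decreasing function. Thus both methods are energy stable but violate Condition MR.

### 6.2. Radau IIA methods

**Theorem 7** (*Radau IIA Methods*)**.** *The $s$-stage Radau IIA method satisfies Condition MR if and only if $s\le2$. It satisfies Condition CE if and only if $s=1$.*

**Proof.** The case $s=1$ is the implicit Euler method. For $s=2$,

$$\Phi_0-\Phi_1=\tfrac1{12}(5g_1-g_2),\qquad \Phi_1-\Phi_2=\tfrac13(g_1+g_2).$$

Applying (6) to the pair $(1,2)$ gives $\|g_2\|\le\|g_1\|$. Moreover, $\frac34(\Phi_0-\Phi_1)+\frac14(\Phi_0-\Phi_2)=\frac12g_1$. Hence (6) also gives

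$$\tfrac12\langle g_0,g_1\rangle\ge(F_0-F_1)+\tfrac14(F_1-F_2)\ge\tfrac5{12}\|g_1\|^2+\tfrac1{12}\|g_2\|^2.$$

It follows that

$$\|g_0\|^2\ge2\langle g_0,g_1\rangle-\|g_1\|^2\ge\tfrac23\|g_1\|^2+\tfrac13\|g_2\|^2\ge\|g_2\|^2,$$

which is Condition MR. However, (21) holds with $\mu=1.9$. The resulting step has $F_0-F_2\le\Phi_0-\Phi_2=0.525<0.81=g_2^2$, so Condition CE fails.

Now let $s\ge3$, and let $\ell$ be the Lagrange basis polynomial of the node $c_s=1$. Then $a_{ss}-a_{is}=\int_{c_i}^1\ell\,dt$. By Lemma 6, it suffices to prove

$$\int_{c_i}^1\ell\,dt<\frac{1-c_i}2,\qquad i=0,\dots,s-1.\tag{22}$$

On $(c_{s-1},1)$, every factor $(t-c_j)/(1-c_j)$ of $\ell$ lies in $(0,1)$, and there are at least two factors. Thus $\ell(t)<(t-c_{s-1})/(1-c_{s-1})$ there, which proves (22) for $i=s-1$.

For the other indices, put $x=2t-1$ and let $P_k$ be the Legendre polynomials with $P_k(1)=1$. The nodes are the zeros of $P_s(x)-P_{s-1}(x)$. The Christoffel–Darboux formula gives $\ell(t)=s^{-2}\sum_{k<s}(2k+1)P_k(x)$. Integrating and differentiating this expression, we obtain

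$$\int_t^1\ell=\frac{2-P_{s-1}(x)-P_s(x)}{2s^2}\le\frac2{s^2},\qquad \sum_{j=1}^{s-1}\frac1{1-c_j}=\ell'(1)=\frac{s^2-1}2.$$

The last two terms of the sum show that $1-c_{s-2}>4/s^2$. This proves (22) for $i\le s-2$. □

The two-stage Radau IIA method is SARK-PD, since its row difference matrix is $\frac1{12}\begin{pmatrix}5&-1\\4&4\end{pmatrix}$. It is therefore a third-order method that decreases both the energy and the dissipation rate of every convex gradient flow.

### 6.3. A two-stage method with convex energy curves

**Proposition 8.** *The stiffly accurate method with*

$$\mathbf A=\frac1{12}\begin{pmatrix}7&-3\\9&3\end{pmatrix}$$

*has order two, is uniquely solvable for (1), and satisfies Condition CE.*

**Proof.** We have $\mathbf b\cdot\mathbf c=1/2$ and $\mathbf b\cdot\mathbf A\mathbf c=0$, so the order is two. Since $\mathbf A+\mathbf A^T$ is positive definite, solvability follows as in Theorem 5 with unit weights.

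Put $g=g_2$ and $v=g_1-g_2$. Then

$$\Phi_0-\Phi_1=\tfrac13g+\tfrac7{12}v,\qquad \Phi_1-\Phi_2=\tfrac23g+\tfrac16v.$$

By (6), we have $4\langle g,v\rangle+\|v\|^2\ge0$ and

$$F_0-F_1\ge\tfrac13\|g\|^2+\tfrac{11}{12}\langle g,v\rangle+\tfrac7{12}\|v\|^2,\qquad F_1-F_2\ge\tfrac23\|g\|^2+\tfrac16\langle g,v\rangle.$$

Adding the last two inequalities and using the first gives $F_0-F_2\ge\|g\|^2+\frac5{16}\|v\|^2$. This is the lower bound in (7).

For the upper bound, put $m=\frac94(\Phi_0-\Phi_1)+\frac14(\Phi_0-\Phi_2)=g+\frac32v$. By (6),

$$\langle g_0,m\rangle\ge\tfrac52(F_0-F_1)+\tfrac14(F_1-F_2)\ge\|g\|^2+\tfrac73\langle g,v\rangle+\tfrac{35}{24}\|v\|^2.$$

Therefore

$$\|g_0\|^2\ge2\langle g_0,m\rangle-\|m\|^2\ge\|g\|^2+\tfrac53\langle g,v\rangle+\tfrac23\|v\|^2\ge\big\|g+\tfrac34v\big\|^2=\|\Phi_0-\Phi_2\|^2.$$

It follows that $F_0-F_2\le\langle g_0,\Phi_0-\Phi_2\rangle\le\|g_0\|^2$. □

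## 7. Conclusions

A monotone dissipation rate limits RK methods to order two on dissipative systems, even under step size restrictions. On convex gradient flows it imposes no limit on the order, and neither does convexity of the energy curve under arbitrary step size changes. These properties do not follow from energy stability or from algebraic stability, as the diagonally implicit methods $\mathbf A_2$ and $\mathbf A_3$ and the Radau IIA methods with three or more stages show.

The family (11) is an existence result, and we make no claim about its efficiency. We have not determined the least number of stages needed for Condition CE at a given order, nor whether diagonally implicit methods can satisfy it at every order.

## References

[1] H. Brézis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, Amsterdam, 1973.

[2] A.R. Humphries, A.M. Stuart, Runge–Kutta methods for dissipative and gradient dynamical systems, SIAM J. Numer. Anal. 31 (5) (1994) 1452–1485.

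[3] E. Hairer, C. Lubich, Energy-diminishing integration of gradient systems, IMA J. Numer. Anal. 34 (2) (2014) 452–461.

[4] A.E. Ramirez, A.J. Salgado, Bochner stability for B-stable DIRK schemes, arXiv:2608.27210, 2026.

[5] J. Shin, J.-Y. Lee, An energy stable Runge–Kutta method for convex gradient problems, J. Comput. Appl. Math. 367 (2020) 112455.

[6] K. Burrage, J.C. Butcher, Stability criteria for implicit Runge–Kutta methods, SIAM J. Numer. Anal. 16 (1) (1979) 46–57.

[7] J.M. Sanz-Serna, K.C. Zygalakis, Contractivity of Runge–Kutta methods for convex gradient systems, SIAM J. Numer. Anal. 58 (4) (2020) 2079–2092.

[8] O. Güler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (2) (1991) 403–419.

[9] R.H. Nochetto, G. Savaré, C. Verdi, A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations, Comm. Pure Appl. Math. 53 (5) (2000) 525–589.

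[10] G. Barzilai, O. Shamir, M. Zamani, Are convex optimization curves convex?, arXiv:2503.10138, 2025.

[11] E. Gorbunov, N. Loizou, G. Gidel, Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity, in: Proceedings of AISTATS, PMLR 151, 2022.

[12] A. Dutt, L. Greengard, V. Rokhlin, Spectral deferred correction methods for ordinary differential equations, BIT 40 (2) (2000) 241–266.

[13] D. Huybrechs, Stable high-order quadrature rules with equidistant points, J. Comput. Appl. Math. 231 (2) (2009) 933–947.

[14] E. Hairer, G. Wanner, Solving Ordinary Differential Equations II, second ed., Springer-Verlag, Berlin, 1996.

[15] M. Crouzeix, W.H. Hundsdorfer, M.N. Spijker, On the existence of solutions to the algebraic equations in implicit Runge–Kutta methods, BIT 23 (1983) 84–91.
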